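# PAC Subset Selection up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Explore-$m$, the problem of returning, with probability $1-\delta$, $m$ arms of a stochastic $n$-armed bandit whose means are at most $\epsilon$ below the $m$-th highest. The LUCB algorithm of Kalyanakrishnan et al. (2012) takes $O(H\log(H/\delta))$ samples in expectation, where $H$ is a sum of inverse squared gaps. We give an algorithm ("SIEVE") with an explicit bound that is never of larger order and can be smaller by a factor of order $\sqrt n$. We also give a lower bound that matches it up to a *constant* factor whenever $\delta$ is polynomially small in $\epsilon/n$. The lower bound holds within a small neighbourhood of every instance whose means lie in $[1/3,2/3]$.

## 1. Introduction

Explore-$m$ was introduced by Kalyanakrishnan & Stone (2010). Kalyanakrishnan et al. (2012, Theorem 6) show that their algorithm LUCB1 solves it with expected sample complexity $O(H\log(H/\delta))$, and conjecture a lower bound of $\Omega(H\log(1/\delta))$. If the conjecture held, LUCB1 would be optimal for polynomially small $\delta$.

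Later gap-based bounds keep the term $H\log(1/\delta)$ and reduce the remainder. For exact top-$m$ identification, Chen et al. (2017a) come within doubly logarithmic factors of the optimum; see also Simchowitz et al. (2017). For the exact best arm, Aronow et al. (2026) and Yao et al. (2026) reach constant factors by proving the gap-entropy conjecture of Chen & Li (2016). Degenne & Koolen (2019) treat problems with several correct answers optimally, but only as $\delta\to0$ on a fixed instance.

Our first contribution is the SIEVE algorithm (Theorem 7). It *finds* $m$ arms above some threshold, and *counts* accurately enough to show that fewer than $m$ arms exceed the threshold by more than $\epsilon$. Neither task need examine every arm. Katz-Samuels & Jamieson (2020) subsample arms for the first task, and Lee & Valiant (2021) analyze the second for two separated populations of coins. Here the threshold is unknown, the gaps span many scales, and no logarithmic factor may be lost.

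Our second contribution is a matching lower bound (Theorem 8). It shows that the logarithmic and entropy terms in our complexity measure are all necessary. It requires $\delta\le(\epsilon/n)^C$, and holds on a slightly rounded copy of the given instance. The upper bound has neither restriction.

Section 2 defines the complexity measure, Section 3 analyzes SIEVE, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem Setting and Terminology

**Explore-$m$ problem.** Arm $a$ gives independent Bernoulli rewards with mean $p_a$. The indexing $p_1\ge\dots\ge p_n$ is unknown to the learner. Let $1\le m<n$, $Top=\{1,\dots,m\}$ and $Bot=\{m+1,\dots,n\}$. An algorithm is *$(\epsilon,m,\delta)$-optimal* if on every instance it stops almost surely and, with probability at least $1-\delta$, returns $m$ arms with means at least $p_m-\epsilon$.

We fix $\kappa\in(0,1/16]$. Constants, including those hidden by $\lesssim$, $O$ and $\Omega$, depend only on $\kappa$. We write $x\vee y$ for $\max\{x,y\}$.

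**Problem complexity.** Let $\Delta_a=p_a-p_{m+1}$ on $Top$ and $\Delta_a=p_m-p_a$ on $Bot$. The bound for LUCB1 uses $H=\sum_a(\Delta_a\vee\frac\epsilon2)^{-2}$. We use
$$d_a=|p_a-p_m|\vee\epsilon,\qquad g_j=d_{m+1-j},\qquad A=\sum_{a\in Top}d_a^{-2}.$$
The *scale* of $x\in(0,1]$ is $\ell(x)=\lceil\log_2(1/x)\rceil$. For $1\le j\le m$, with sums over $b\in Bot$, define
$$W_j=\sum_b\frac1{(d_b\vee g_j)^2},\quad E_j=\min_\omega\sum_b\frac{1+\ln(1/\omega_{\ell(d_b\vee g_j)})}{(d_b\vee g_j)^2},\quad Y_j=\sum_b\max_{j\le i\le m}\frac{\ln(i/j)}{(d_b\vee g_i)^2}.$$
Here $\omega$ ranges over nonnegative weights on the scales with total at most 1. All three quantities are nonincreasing in $j$, and we set them to 0 for $j>m$. The ratio $E_j/W_j$ is one plus a gap entropy, and $Y_1$ corresponds to the term $H^{\rm small}$ of Chen et al. (2017a). Put
$$Z_s=Y_s+E_s,\qquad \Sigma_s=\sum_{j=1}^s\sqrt{E_j/j}.$$
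Monotonicity and the inequality $Y_s\le Y_{s'}+W_s\ln(s'/s)$, for $s\le s'$, give
$$E_s\le\frac{\Sigma_s^2}{s},\qquad \sum_{2^i\le s}\sqrt{2^iE_{2^i}}\lesssim\Sigma_s,\qquad Z_s\le Z_{s'}+2\sum_{i\ge0:\,2^is<s'}E_{2^is}.\tag1$$

A pair $(r,k)$, with $1\le r\le m$ and $0\le k\le n-m$, has *width* $p_{m+1-r}-p_{m+k}$. If its width is at most $\epsilon$, then $g_r=\epsilon$ and $E_r=E_1$. For $\lambda>0$ define
$$F(k)=\min_{1\le s\le k+1}\Big\{Z_s+\frac{s}{k+1}E_1+\frac{\lambda s}{\epsilon^2}\Big\},$$
$$R(r)=\frac\lambda rW_1+\min\Big\{Z_r,\ \min_{s\ge r}\Big(Z_s+\frac{\lambda}{r^2}\Sigma_s^2\Big)\Big\},$$
$$\boxed{\ \mathcal C^\gamma(\lambda)=\lambda A+\min_{(r,k)\text{ of width}\le\gamma}\big(F(k)+R(r)\big).\ }$$
Informally, $Z_s$ is the cost of locating all but $s$ arms of $Top$. The term $F(k)$ is the cost of finding $m$ arms when $k$ substitutes exist. The term $R(r)$ is the cost of counting with error below $r$.

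## 3. SIEVE Algorithm

Let $\lambda=\ln\frac n{\epsilon\delta}$ and $K=4+16/\kappa$. SIEVE plays independent rounds with budgets $T=2,4,8,\dots$. Once $T>n\lambda/\epsilon^2$, it falls back on sampling every arm $O(\lambda/\epsilon^2)$ times and returning the empirically best $m$. It alternates pulls with an independent copy of LUCB1 with mistake probability $\delta/2$, and returns the first answer produced.

### 3.1. Stopping Rule

Within a round, arm $a$ has a lower bound $\underline p_a$, initially 0. An *accuracy* $\gamma$ is a power of $1/2$. To *measure* $a$ at accuracy $\gamma$, take $\lceil C\lambda\gamma^{-2}\rceil$ fresh pulls with average $\hat p$, and replace $\underline p_a$ by $\underline p_a\vee(\hat p-\gamma/2)$. An arm measured at accuracy $\gamma$ or finer is *$\gamma$-measured*, and is not measured at $\gamma$ again in that round.

All accuracies used are $\gtrsim\epsilon$. By Hoeffding's inequality, for large $C$ the following holds with probability $1-\delta/1000$: the fallback is correct, $\underline p_a\le p_a$ always, and $\underline p_a\ge p_a-\gamma$ for $\gamma$-measured arms. We regard these samples as drawn in advance and condition on this event.

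Let $\theta_0$ be the $m$-th largest $\underline p_a$. A round also *certifies* upper bounds on $p_m$. Let $U^*$ be the least of these and 1. At the end of the round,
$$\boxed{\ \text{if }U^*-\theta_0\le\epsilon,\text{ stop and return the }m\text{ arms with the largest }\underline p_a.\ }$$

### 3.2. Sampling Strategy

**Sessions.** A session has a budget $B$, integer weights $w_a\ge0$, and a set of *kept* arms of positive weight. The other arms of positive weight are *screened*, and share one weight $w$.

A *step* on $a$ at accuracy $\gamma$ is as follows. Let $N=2^i$, where $a$ has received $i$ batches in this session. If $N\ge\lambda\gamma^{-2}$, measure $a$. Otherwise draw a *batch* of $N$ fresh pulls, and then measure $a$ with probability $N\gamma^2/\lambda$.

The session *overflows*, and is abandoned, if a batch would take its total batch size beyond $B$. A session costs $O(B)$ pulls in expectation, since the forced measurements of an arm form a geometric sum bounded by a multiple of its batch total.

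The $i$-th batch of size $N$ in a session has *share* $\eta=iN/B$. The shares of one arm sum to at most 1. The *index* of a screened arm is
$$I_a(x)=\min_{\text{batches of }a}\Big\{\hat p+\sqrt{\frac{x+\ln(1/\eta)}{2N}}\Big\},$$
where $\hat p$ is the batch average. It is $+\infty$ for kept arms and for arms with no batch. Allotting confidence by share of the budget follows Chen et al. (2017b).

**Stages.** Let $Q(z)$ be the largest $t$ such that the arms with $\underline p_a\ge t$ weigh at least $z$, or $-\infty$ if there is none. Let $\theta$ denote the current value of $\theta_0\vee Q(m+s)$. *Stage $s$*, for a power of four $s\le m$ and a parameter $y\ge100$, starts with $U=1$. It runs the following *level* for $\gamma=\frac12,\frac14,\dots$, with the convention $u_\gamma=1+2\gamma$ for $\gamma\ge1$.

1. Set $u_\gamma=U+2\gamma$. Let $\hat\jmath$ be the positive part of $m$ minus the weight of $\{a:\underline p_a\ge u_{2\gamma}\}$. Set $x=2\ln(\hat\jmath/s+2)+y$.
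2. While some arm of positive weight is not $\gamma$-measured, has $\underline p_a<u_\gamma$, and has $I_a(x)\ge\theta+2\gamma$, step it at accuracy $\gamma$.
3. Replace $U$ by $\min\{U,\ (\theta\vee Q(m-s+1))+2\gamma\}$.
4. If $U-\theta\le\epsilon/K$, end as *finished*. Otherwise, if $U-\theta>K\gamma$, end as *separated*, and output the arms of positive weight with $\underline p_a\ge Q(m-s+1)$.

Stage 1 will be run only with unit weights.

For the analysis, call the arms $a\le m+2s-2$ *leaders*. The weights are *balanced* if, for each leader $i$, the first $i$ arms weigh within $s/8$ of $i$. A screened leader becomes *unlucky* once
$$I_a(x_a)<p_a,\qquad\text{where } x_a=2\ln\big((m-a)_+/s+1\big)+y.$$
The stage is *regular* while the weights are balanced and the unlucky arms weigh less than $s/8$.

**Lemma 1.** *With balanced weights, stage $s$ becomes irregular with probability at most $\exp(-(y/8-5)s/w)$.*

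*Proof.* Given the past, a batch of share $\eta$ makes $a$ unlucky with probability at most $\eta e^{-x_a}$. Group the leaders by $\lfloor(m-a)_+/s\rfloor$. Balance then gives $\sum e^{y-x_a}\le5s/w$, summed over screened leaders. Multiplying conditional moment generating functions, the number $\xi$ of unlucky arms satisfies $\mathbb Ee^{y\xi}\le e^{5s/w}$. Apply Markov's inequality. ∎

Call an arm *sound* if it is kept, or is a screened leader that is not unlucky. In a regular stage, for each leader $i$, the sound arms among the first $i$ weigh more than $i-s/4$.

**Lemma 2.** *In a regular stage:*

*(a) $\theta\le p_m\le p_{m+1-\lceil s/2\rceil}\le U$ throughout.*

*(b) When level $\gamma$ begins, every sound arm with $p_a\ge u_{2\gamma}$ has $\underline p_a\ge u_\gamma$.*

*(c) A separated stage outputs only leaders, of total weight at least $m-s+1$.*

*(d) Let $(r,k)$ have width at most $(1-\kappa)\epsilon$. A finished stage ends with*
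$$U\le p_{m+1-r}+\kappa\epsilon/8,\qquad\theta\ge p_{m+k}-\kappa\epsilon/8.\tag2$$
*So does a separated stage with $2s-1\le r$, provided that $2s-2\le k$ or that $\theta_0\ge p_{m+k}-\kappa\epsilon/8$ beforehand.*

*Proof.* Fewer than $m$ arms have $\underline p_a>p_m$, and they weigh less than $m+s$. Hence $\theta\le p_m$.

We prove the rest of (a), and (b), by induction over levels. If $p_a<u_{2\gamma}$, balance gives $\hat\jmath\ge m-a-s$, so $x\ge x_a$. If this arm is sound, then $I_a(x)\ge p_a$. Together with (b), this shows that when the loop ends,
$$a\text{ sound and }p_a\ge\theta+2\gamma\ \Longrightarrow\ \underline p_a\ge\min\{p_a-\gamma,u_\gamma\}.\tag3$$
Since $u_\gamma\ge\theta+2\gamma$ and $u_{\gamma/2}\le u_\gamma-\gamma$, (b) follows for the next level. Now suppose $p_i>(\theta\vee Q(m-s+1))+2\gamma$ for $i=m+1-\lceil s/2\rceil$. By (3), all sound arms among the first $i$ have $\underline p_a>Q(m-s+1)$. Their integer weight is at least $m-s+1$, a contradiction. This proves (a).

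The same argument, applied to all leaders (and using $\theta_0$ if $s=1$), gives the first inequality below. Balance gives the second. Each holds at the end of a level whenever its index exists:
$$\theta\ge p_{m+2s-2}-2\gamma,\qquad U\le p_{m+2-2s}+2\gamma.$$
On separation $Q(m-s+1)>\theta+2\gamma$, which gives (c).

For a finished stage, (d) follows from (a). For a separated one, the hypotheses give $K\gamma<U-\theta\le\epsilon+4\gamma$. Thus $2\gamma\le\kappa\epsilon/8$, and (2) follows. ∎

### 3.3. A Round of SIEVE

Let $\bar s$ be the least power of four above $m$. A round has four phases.

**Search chain.** Open a session with budget $T$, unit weights and no kept arms. In it run stages $\bar s/4,\bar s/16,\dots,1$ with $y=100$, until one finishes or the session overflows. Let $s_\bullet$ be the last separated stage. We count $\bar s$ as a separated stage with empty output.

**Certifying chain.** Do the same in a new session, with $y=100+1000\lambda/s$. Certify the final $U$ of each completed stage.

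**Thinned runs.** For $\hat r=\bar s/4,\bar s/16,\dots,1$, put $\hat v=10^{-6}\hat r^2/\lambda$ and $s_0=s_\bullet\vee4\hat r$. Skip this $\hat r$ if $s_0>\hat v$. Otherwise start from unit weights and keep the output of stage $s_0$ of the search chain. Set $s=s_0/4$, and let $w$ be the largest power of two at most $\sqrt{\hat v/s_0}$. Repeat the following *attempt* until a stage finishes or $s<\hat r$.

- Independently give each arm that is not kept weight $w$ with probability $w_a/w$, and weight 0 otherwise.
- Run stage $s$ with $y=100$ in a new session with budget $B=Tsw/\hat v$.
- If it completes, certify $U$. If it separates, make its output the kept set and divide $s$ by 4.
- Double $w$.

The phase ends before the budgets of its attempts would total more than $T$. The weights are those of Horvitz & Thompson (1952), and the resulting trade of cost against variance is that of multilevel Monte Carlo (Giles, 2008).

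**Top-up.** Let $\tau=U^*-\epsilon$, and take an accuracy $\gamma_*\in(\kappa\epsilon/8,\kappa\epsilon/4]$. Using at most $T$ pulls, measure each arm output by stage $s_\bullet$ at accuracies $\frac12,\frac14,\dots,\gamma_*$ until $\underline p_a\ge\tau$.

Then open a session with budget $T$, unit weights and no kept arms. Visit the arms in increasing order of independent uniform keys in $[0,1]$. Step each at accuracy $\gamma_*$ while it is not $\gamma_*$-measured, $\underline p_a<\tau$, and $I_a(100)\ge\tau+2\gamma_*$. End as soon as $\theta_0\ge\tau$.

**Theorem 3.** *SIEVE is $(\epsilon,m,\delta)$-optimal. In each round, all stages are regular with probability at least $0.99$.*

*Proof.* By Lemma 1, a certifying stage is irregular with probability at most $e^{-100\lambda}$. For a search stage the bound is $e^{-7.5s}$, which sums to less than $0.001$. A run uses only a search stage with $s_0\ge10^6\lambda$.

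Within a run, $\sum sw\le\hat v$ over the attempts, so $w\le\hat v/\hat r$ and $s/w\ge10^6\lambda$. Follow the weight of the first $i$ arms while $i\le m+8s-2$. Stop if a stage becomes irregular, or if any followed weight moves by more than $\hat r/8$. This weight is a martingale with increments at most $\hat v/\hat r$.

By Lemma 2(c), the arms among the first $m+8s-2$ that are not kept weigh at most $13s$. A thinning therefore adds conditional variance at most $13sw$, for a total of at most $13\hat v$. Freedman's (1975) inequality states that a martingale with increments at most $M$ and total conditional variance at most $V$ ever moves by $z$ with probability at most $2\exp(-z^2/(2V+2Mz/3))$. For $z=\hat r/8$ this is below $e^{-100\lambda}$. Given balance, Lemma 1 gives the same bound for irregularity of an attempt.

Over all rounds, at most $10e^{4\lambda}$ events of probability $e^{-100\lambda}$ are involved. Outside them, Lemma 2(a) gives $U^*\ge p_m$, so the stopping rule makes no mistake. Adding the errors of the measurements and of LUCB1 gives at most $\delta$. ∎

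### 3.4. Expected Sample Complexity

We count pulls only until the first irregularity. At level $\gamma$, Lemma 2(a) and item 4 of the previous level give
$$\gamma\ge\frac{\epsilon}{2K^2},\qquad\theta\ge p_m-2K\gamma,\qquad p_m+2\gamma\le u_\gamma\le p_m+(2K+2)\gamma.\tag4$$
Let $C_0=(4K+4)^2$, and let $n_\gamma$ count the arms of $Top$ with $d_a\le C_0\gamma$. Then $s\le2n_\gamma$ by Lemma 2(a), and $\sum_\gamma n_\gamma\gamma^{-2}\lesssim A$.

Call an arm *settled* if $\underline p_a\ge p_m+(4K+4)\gamma$. By (4), no later stage steps it at accuracy $\gamma$. Apply Lemma 2(b) at the level in $[(2K+2)\gamma,(4K+4)\gamma)$. It shows that every sound arm of $Top$ with $d_a>C_0\gamma$ is settled. Hence
$$\text{the settled arms weigh at least }m-2n_\gamma,\qquad\hat\jmath\le2n_\gamma.\tag5$$

A step is *useful of the first kind* if its arm is kept, or lies in $Top$ with $d_a\le C_0\gamma$. Otherwise it is *useful of the second kind* if $p_a\ge\theta+3\gamma/2$. All other steps are *plain*. Plain steps are made on screened arms of $Bot$.

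**Lemma 4.** *Consider a chain, or a sequence of attempts with $\sum1/w\le1$. The batches of its useful steps have expected total size $\lesssim\lambda A$.*

*Proof.* A batch of size $N$ triggers a measurement with probability $N\gamma^2/\lambda$. So it suffices to show that useful steps trigger $O(n_\gamma)$ measurements at accuracy $\gamma$.

Steps of the first kind involve only arms in $(m-n_\gamma,m+16n_\gamma]$, each measured at most once at this accuracy.

After a measurement of the second kind, $\underline p_a\ge t$, where $t$ is the least multiple of $\gamma/2$ strictly above the preceding $\theta$. By (4), $t$ takes $O(K)$ values. While $\theta<t$, the arms with $\underline p_a\ge t$ weigh less than $m+s$. By (5) and $w\le s$, a session has at most $4n_\gamma/w+1\le6n_\gamma/w$ such measurements for each $t$. ∎

Fix $s$, put $j=\lceil s/2\rceil$ and $e_b=d_b\vee g_j$, and let $z_b$ be the term of $b$ in $Y_j$. Consider a plain step on $b$ in a stage at least $s$, with parameter at most $y$. It has $I_b(x)-p_b\ge(\gamma/2)\vee(\theta-p_b)$. Also $n_\gamma\ge j$ and $g_{n_\gamma}\le C_0\gamma$. So (4) and (5) give
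$$I_b(x)-p_b\gtrsim d_b\vee\gamma\gtrsim e_b,\qquad\frac{x}{(d_b\vee\gamma)^2}\lesssim z_b+\frac y{e_b^2}.\tag6$$

**Lemma 5.** *There are numbers $\zeta_b\ge0$ with $\sum_{b\in Bot}\zeta_b=Z_j+yW_j$ and the following property. A session with $B\ge2$ has a random variable $X\ge0$ whose expectation, given the start of the session, is $\lesssim\sum_{b\text{ screened}}\zeta_b$. If the session overflows and its plain steps have satisfied (6), then $B\le8(X+X')$, where $X'$ is its useful batch total.*

*Proof.* Let $\omega$ attain $E_j$, and put
$$\zeta_b=z_b+e_b^{-2}\big(y+1+\ln(1/\omega_{\ell(e_b)})\big),\qquad\omega^*_N=\sum_{\ell:\,4^\ell\le N}\frac{\omega_\ell4^\ell}{2N}.$$
The $\omega^*_N$ sum to at most 1 over powers of two. Call a batch *early* if its share is below $\omega^*_N/16$. Early batches have total size at most $B/16$.

Consider a plain batch on $b$ whose predecessor has size $N$ and is not early. By (6), either the predecessor's average exceeds $p_b+ce_b$, or
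$$N\lesssim z_b+e_b^{-2}\big(y+\ln(16/\omega^*_N)\big).$$
If $N\ge4^{\ell(e_b)}$, then $\omega_N^*\ge\omega_{\ell(e_b)}/(2Ne_b^2)$. So the second alternative implies $N\lesssim\zeta_b$. Batches of $b$ with average above $p_b+ce_b$ have expected total size at most $\sum_NNe^{-2c^2Ne_b^2}\lesssim e_b^{-2}$, the sum being over powers of two.

Let $X$ be the sum, over screened $b\in Bot$, of $C\zeta_b$ and twice the latter total. Plain batches then total at most $X+B/8$. A refused batch exceeds the total already drawn by at most 1, so at overflow at least $B/4$ has been drawn. ∎

**Lemma 6.** *Write $\mathcal C=\mathcal C^{(1-\kappa)\epsilon}(\lambda)$. For a large constant $C$, a round with $T\ge C\mathcal C$ stops with probability at least $3/4$.*

*Proof.* Let $(r,k)$ attain $\mathcal C$, and put $v=r^2/\lambda$. Note that $Z_{k+1}\le\mathcal C$. We use Markov's inequality a bounded number of times. By the choice of $C$, each use fails with probability at most $0.01$.

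*Reduction to two cases.* Suppose $Z_r>\mathcal C$. Then the smaller, $s_1$, of the minimizers in $F(k)$ and $R(r)$ exceeds $r$. For a small constant $c$, put $\sigma=r\vee\lfloor\min\{s_1,cv,ck\}\rfloor$.

We claim $Z_\sigma\lesssim\mathcal C$. If $\sigma<s_1$, apply (1) with $s'=s_1$. If $\sigma\gtrsim v$, use $E_i\le v\mathcal C/i$ for $i\le s_1$. Otherwise $\sigma\gtrsim k$, so the sum has $O(1)$ terms and $E_1\lesssim\mathcal C$.

Thus either $Z_r\lesssim\mathcal C$, or
$$r\le\sigma\le c\min\{v,k\},\qquad Z_\sigma+\frac\sigma kE_1+\frac{\lambda\sigma}{\epsilon^2}+\frac{\Sigma_\sigma^2}v\lesssim\mathcal C.\tag7$$

**Case 1: $Z_r\lesssim\mathcal C$.** Let $s$ be the largest power of four with $2s-1\le\min\{r,k+1\}$. By (1) and $E_1=E_r$, we have $Z_{\lceil s/2\rceil}\lesssim\mathcal C$. By Lemmas 4 and 5, the search chain completes stage $s$ or finishes earlier. With unit weights $\theta=\theta_0$, so Lemma 2(d) gives $\theta_0\ge p_{m+k}-\kappa\epsilon/8$.

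Likewise, the certifying chain finishes, or completes the largest stage with $2s-1\le r$. Its larger $y$ adds only $O(\lambda W_1/r)$ to the cost. Lemma 2(d) now gives $U^*\le p_{m+1-r}+\kappa\epsilon/8$, and the round stops.

**Case 2: (7) holds.** Let $s^*$ be the power of four in $[2\sigma,8\sigma)$. By Lemmas 4 and 5, the search chain does not overflow in a stage at least $s^*$.

If it finishes in such a stage, then by Lemma 2(a) the pair $(\sigma,0)$ has width at most $\epsilon/K$, and $\theta_0\ge p_m-\epsilon/K$. The certifying chain then succeeds as in Case 1, with this pair. So assume $s_\bullet\le s^*$.

*The thinned runs.* Let $r^*$ be the largest power of four with $2r^*\le r$, and consider the runs with $\hat r\ge r^*$. Since $s_0\le8\sigma+4\hat r$, we have $\sum_{\hat r}\sqrt{s_0/\hat v}\lesssim\sqrt{\sigma/v}$. This sum is at most $1/8$ for small $c$. Consequently none of these runs is skipped, their first budgets total at most $T/8$, and $\sum1/w\le1$. All budgets exceed 2, because $T\ge C\lambda m$.

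Every later budget in a run is half its predecessor, or twice a predecessor that overflowed. So the budgets requested total at most
$$\frac T4+4\sum_{\text{overflows}}B\ \le\ \frac T4+64\sum X'+4\sum\min\{B,16X\},$$
by Lemma 5. Lemma 4 gives $\mathbb E\sum X'\lesssim\lambda A$.

An arm's weight is a martingale of mean 1, so it is screened in the attempt of weight $w$ with probability at most $1/w$. For fixed $\hat r$ and $s$, the expected contribution to $\sum\min\{B,16X\}$ is therefore at most
$$\sum_w\min\{Tsw/\hat v,\ C'Z_{s/2}/w\}\lesssim\sqrt{TsZ_{s/2}/\hat v}.$$
Terms with $s\ge s^*$ have $s=\hat r$ and $Z_{s/2}\lesssim\mathcal C$, so they total $O(\sqrt{T\mathcal C})$. For the others, (1) and (7) give
$$\sum_{r^*\le s<s^*}\sqrt{sZ_{s/2}}\lesssim\sqrt{\sigma Z_\sigma}+\Sigma_\sigma\lesssim\sqrt{v\mathcal C},$$
while $\sum_{\hat r}\hat v^{-1/2}\lesssim v^{-1/2}$. They also total $O(\sqrt{T\mathcal C})$. By Markov's inequality the run with $\hat r=r^*$ is completed. Lemma 2(d) gives $U^*\le p_{m+1-r}+\kappa\epsilon/8$.

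*The top-up.* Now $p_m-\epsilon\le\tau\le p_{m+k}-7\kappa\epsilon/8$. Stage $s_\bullet$ output at least $m-8\sigma$ arms, all among the first $m+16\sigma\le m+k$. They all reach $\underline p_a\ge\tau$ at cost $O(\lambda A+\lambda\sigma/\epsilon^2)$.

If still $\theta_0<\tau$, fix $k$ arms among the first $m+k$ with $\underline p_a<\tau$. Put $f=1000\sigma/k\le1$. Given the keys, an arm ever has $I_a(100)<p_a$ with probability at most $e^{-100}$. So with probability $0.99$, visiting the arms with keys below $f$ lifts enough of the fixed arms to $\tau$.

It remains to rule out overflow during these visits. Here call a step useful if $p_a\ge\tau+\gamma_*$. Useful steps trigger at most $8\sigma$ measurements, so their expected batch total is $O(\lambda\sigma/\epsilon^2)$. The other steps are on $Bot$ and satisfy (6) with $j=1$. Lemma 5, restricted to keys below $f$, has $\mathbb EX\lesssim f\sum_b\zeta_b$. As $x=100$ here, (6) holds with $z_b=0$, so we may take $\sum_b\zeta_b\lesssim E_1$. Markov's inequality and (7) complete the proof. ∎

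**Theorem 7.** *On every instance, and for all $\epsilon,\delta\in(0,1)$, the expected sample complexity of SIEVE is*
$$O\Big(\min\Big\{H\log\frac H\delta,\ \ \mathcal C^{(1-\kappa)\epsilon}\Big(\ln\frac n{\epsilon\delta}\Big)\Big\}\Big).$$

*Proof.* The first term is the bound for LUCB1. A round costs $O(T)$ in expectation, and the fallback costs no more than one further round. Budgets double, while by Lemma 6 the probability of continuing falls by a factor of 4 per round once $T\ge C\mathcal C$. ∎

If all means are equal and $n\ge2m$, the pair $(m,n-m)$ with $s=m+1$ gives $\mathcal C\lesssim(m+n/m)\lambda/\epsilon^2$, whereas $H=4n/\epsilon^2$. Taking $m=\sqrt n$ shows that the conjectured bound $\Omega(H\log(1/\delta))$ fails.

The finer terms also matter. Take $n=m^2$, $\epsilon=1/m$, $r=m^{2/3}$ and $\lambda\le m^{1/4}$. Let $p_{m+1-j}=\frac12+2\epsilon\sqrt{j/r}$ for $r<j\le m$, and let all other means be $\frac12$. Then $\mathcal C=\Theta(m^{4/3}\epsilon^{-2}\lambda\ln^2m)$. The next section shows that even the factor $\ln^2m$ cannot be removed.

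## 4. Expected Sample Complexity Lower Bound

Write $L=\ln(1/\delta)$.

**Theorem 8.** *There is a constant $C$ for which the following holds. Let $\epsilon\le1/16$ and $\delta\le(\epsilon/n)^C$, and let $p$ have means in $[1/3,2/3]$. There is an instance $p'$, with $|p'_a-p_a|\le4\kappa d_a$ for all $a$, such that every $(\epsilon,m,\delta)$-optimal algorithm has expected sample complexity*
$$\Omega\big(\min\{HL,\ \mathcal C^{(1-\kappa)\epsilon}(L)\}\big)$$
*on a uniformly random relabelling of $p'$. Here $H$ and $\mathcal C$ are those of $p$.*

In this range $\lambda\le2L$ and $\log(H/\delta)\lesssim L$, so the bound matches Theorem 7.

### 4.1. Bandit Instances

Obtain $p'_a-p_m$ by rounding $(p_a-p_m)/(1-\kappa)$ away from zero to the grid $\{\pm\epsilon((1+\kappa)^i-1):i\ge0\}$. This preserves the order and moves each mean by at most $4\kappa d_a$. The new means lie in $[1/4,3/4]$. They take $D=O(\ln(1/\epsilon))$ values, of which $O(1)$ are within $\epsilon$ of $p_m$.

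Gaps, floored at $\epsilon$, change by bounded factors, and scales by at most one. So $H,A,W_j,E_j,Y_j$ change by bounded factors. A pair of width at most $\epsilon$ in $p'$ has width at most $(1-\kappa)\epsilon$ in $p$. It therefore suffices to prove the bound $\min\{HL,\mathcal C^\epsilon(L)\}$ in terms of $p'$. We now drop the prime.

Following Chen et al. (2017a) and Simchowitz et al. (2017), we let the algorithm permute the labels at random, which makes it symmetric. Let $S$ be its output, $N_a$ its number of pulls of $a$, $\nu_a=\mathbb EN_a$, and $T=\sum_a\nu_a<\infty$. By the choice of $C$, we have $D+\ln n\le cL$ with $c$ as small as needed.

Let $\mathbb P'$ be the law of the run under other means $p'_a\in[1/8,7/8]$. The change-of-measure lemma (Kaufmann et al., 2016, Lemma 1) gives, for every event $\mathcal E$,
$$10\sum_a\nu_a(p_a-p'_a)^2\ \ge\ \mathrm{KL}(\mathbb P,\mathbb P')\ \ge\ \mathbb P(\mathcal E)\ln\frac{\mathbb P(\mathcal E)}{e\,\mathbb P'(\mathcal E)}.\tag8$$
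The second inequality holds for any two laws.

### 4.2. Bound

#### 4.2.1. From Symmetry to Entropy

Put $\psi_b(\gamma)=\mathbb E[\min\{1,\gamma^2N_b\}^2]$. Call $b$ *heavy* at $\gamma$ if $N_b>\gamma^{-2}$, or if a partial sum of its rewards, centred at $p_b$, exceeds $1/\gamma$ in absolute value.

**Lemma 9.** *(a) Let $\mathbb P'$ move $p_b$ by at most $3\gamma$, where $\gamma\le1$. Unless $b$ is heavy, the likelihood ratio lies between two positive constants. Under both laws, $b$ is heavy with probability $\lesssim\psi_b(\gamma)$.*

*(b) If exchanging the labels $a,b$ turns $\mathcal E$ into $\mathcal E'$, and $d_a\vee d_b\le\gamma\le1$, then $\mathbb P(\mathcal E)\lesssim\mathbb P(\mathcal E')+\psi_b(\gamma)$.*

*Proof.* After $N$ pulls with centred sum $M$, the log-likelihood ratio is $O(\gamma|M|+\gamma^2N)$. It is thus bounded up to and including the moment $b$ becomes heavy. Burkholder's (1973) inequality bounds $\mathbb E\sup M^4$ by a constant times the expected squared quadratic variation. Over the first $\lfloor\gamma^{-2}\rfloor$ pulls this is $\lesssim\gamma^{-4}\psi_b(\gamma)$. Markov's inequality gives (a).

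For (b), let $\mathbb P'$ move $p_b$ to $p_a$. Then $\mathbb P'(\mathcal E)=\mathbb P'(\mathcal E')$ by symmetry. Apply (a) to both sides. ∎

In particular, let a random set $S'$ be chosen by a rule that is symmetric in the labels of $a$ and of a set $\mathcal B\subseteq Bot$. If $\mathbb P(a\in S')\ge\pi$ and $d_a\le g_j$, then
$$\psi_b(d_b\vee g_j)\gtrsim\pi\quad\text{for all but }O(\mathbb E|S'\cap\mathcal B|/\pi)\text{ arms }b\in\mathcal B.\tag9$$

**Lemma 10.** *Suppose $\psi_b(d_b)\ge q$ on a set $\mathcal B\subseteq Bot$. Then there are weights $\omega$, of total at most 1, with $\nu_b\gtrsim q\,d_b^{-2}(1+\ln(1/\omega_{\ell(d_b)}))$ on $\mathcal B$.*

*Proof.* Put $t_b=d_b^2\nu_b/q\ge1$. From each occupied scale $\ell$ choose an arm with the least such value, $t_\ell$. Fix $t\ge1$ and consider the chosen arms with $t_b\le t$. Let $b_0$ have the lowest mean among them, and let $\mathbb P^*$ raise $b_0$ to $p_m$.

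Let $J_b=[d_b^{-2}/(4t),\,4td_b^{-2}]$. Values of $N_b$ below and above $J_b$ each contribute at most $q/4$ to $\psi_b(d_b)$. Hence $\mathbb P(N_b\in J_b)\ge q/2$.

For $b\ne b_0$, raise $b$ to $p_m$ and $b_0$ to $p_b$. The divergence is at most $20tq$, and the new instance is that of $\mathbb P^*$ with two labels exchanged. So (8) gives $\mathbb P^*(N_{b_0}\in J_b)\ge qe^{-O(t)}$.

On the other hand, Markov's inequality and Lemma 9(a) give $\mathbb P^*(N_{b_0}\ge d_{b_0}^{-2}/(4t))\lesssim t^2q$. Every $J_b$ lies in this range, and a point belongs to $O(1+\ln t)$ of them. Therefore at most $e^{O(t)}$ scales have $t_\ell\le t$. Take $\omega_\ell=e^{-C't_\ell}$ with $C'$ large. ∎

**Lemma 11.** *Let $j$ range over a progression $j_0,2j_0,4j_0,\dots$ within $[1,m]$, with $0<q_j\le q_{2j}/\sqrt2$ for consecutive terms. Suppose $\psi_b(d_b\vee g_j)\ge q_j$ for all but $f_j/q_j$ arms of $Bot$. Then*
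$$\sum_jq_jE_j\lesssim T+\sum_jf_jg_j^{-2}.$$

*Proof.* For each $b$, let $i(b)$ be the largest $j$, if any, for which $b$ is not an exception and $d_b>g_j$. Lemma 10, applied to $\{b:i(b)=i\}$ and $q_i$, gives weights $\omega^i$. Bound $E_j$ using the weights
$$\omega_\ell=2^{\ell-\ell(g_j)-2}\,\mathbf 1[\ell\le\ell(g_j)]+\sum_{i\ge j}\frac j{4i}\omega^i_\ell.$$
By the first summand, every arm contributes $O(g_j^{-2})$. This accounts for the exceptions.

Fix $b$, and consider the indices $j$ for which it is not an exception. Those with $d_b>g_j$ contribute
$$\lesssim\sum_{j\le i(b)}q_jd_b^{-2}\Big(1+\ln\frac{i(b)}j+\ln\frac1{\omega^{i(b)}_{\ell(d_b)}}\Big)\lesssim\nu_b.$$
Group the others by the scale of $g_j$. Within a group the $q_j$ grow geometrically, so these indices contribute
$$\lesssim\sum_\gamma\gamma^{-2}\psi_b(\gamma)=\mathbb E\sum_\gamma\min\{\gamma^{-2},\gamma^2N_b^2\}\lesssim\nu_b,$$
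where $\gamma$ ranges over powers of two. ∎

#### 4.2.2. Moving a Few Arms

**Lemma 12.** *$\mathbb E|S\cap Bot|\le\frac14+O(\epsilon^2T/L)$. Moreover, $T\gtrsim HL$ or $T\gtrsim AL$.*

*Proof.* After $b\in Bot$ is lowered by $2\epsilon$, returning it is a mistake. If $\mathbb P(b\in S)\ge1/(4n)$, then (8) gives $\epsilon^2\nu_b\gtrsim L\,\mathbb P(b\in S)$. Summing proves the first claim.

Suppose $b\in Bot$ and $z\in[p_b,p_m]$ satisfy $\nu_b(z-p_b)^2\le L/60$. For $a\in Top$ with $\mathbb P(a\in S)\ge\frac12$, raise $b$ to $z$ and lower $a$ to $z-2\epsilon$. Then (8) gives $\nu_a\gtrsim L((p_a-z)\vee\epsilon)^{-2}$. By the first claim, there are $O(\epsilon^2T/L)$ other arms in $Top$. Hence $T\gtrsim L\sum_{Top}((p_a-z)\vee\epsilon)^{-2}$.

If some $b$ permits $z=p_m$, then $T\gtrsim AL$. Otherwise $T\gtrsim LW_1$, and the choice $b=m+1$, $z=p_{m+1}$ supplies the rest of $HL$. ∎

From now on assume $T\gtrsim AL$. Let $\theta\in[p_m-\epsilon,p_m]$ be a median of $\min_{a\in S}p_a$. Let $r$ count the arms of $Top$ with mean at most $\theta+\epsilon$, and let $k$ count the arms of $Bot$ with mean at least $\theta$. The pair $(r,k)$ has width at most $\epsilon$. Put $v=r^2/L$, and let $s-1\le k$ be a median of $|S\cap Bot|$ given $\min_Sp_a\ge\theta$.

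A *witness* is a returned arm with mean at most $\theta$. One exists with probability at least $1/2$. If $r$ more arms are raised above $\theta+\epsilon$, returning a witness is a mistake.

**Lemma 13.** *$\frac LrW_1+\min\{1,\frac Lr\}E_1\lesssim T$.*

*Proof.* Of any two disjoint sets of arms, one has a witness outside it with probability at least $1/4$. Suppose $2r$ arms of $Bot$ had $\nu_bd_b^2\le cL/r$. Raising a suitable half of them to $p_m+2\epsilon$ would contradict (8). Thus $\frac LrW_1\lesssim T+L\epsilon^{-2}\lesssim T$.

Next let $r'=r\vee L$, $q=cL/r'$ and $M=\lceil r'/q\rceil$. Suppose $2M$ arms of $Bot$ have $\psi_b(d_b)<q$. Choose a half as above, and raise each of its arms to $p_m+2\epsilon$ independently with probability $16q$. Fewer than $r$ are raised with probability at most $\delta$. So this mixture has divergence $\gtrsim L$ from $\mathbb P$.

Its likelihood ratio is $\prod_b(1+16q(\Lambda_b-1))$, where $\Lambda_b$ is the ratio for arm $b$ and $\mathbb E\Lambda_b=1$. Use $z-\ln(1+z)\le\min\{z^2,|z|\}$ for $z\ge-\frac12$, together with Lemma 9(a). The divergence is $O(Mq^2)=O(cL)$, a contradiction for small $c$. Lemma 11 now gives $qE_1\lesssim T+r'\epsilon^{-2}\lesssim T$. ∎

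#### 4.2.3. The Logarithmic Terms

By symmetry, we may shuffle the means uniformly within any set of arms. We do so in the next two proofs.

**Lemma 14.** *$Z_\sigma\lesssim T+E_\sigma$ for every integer $\sigma\ge\min\{s,r\vee v\}$.*

*Proof.* Fix a class of $Bot$, that is, all of its $n_0$ arms with a given mean. Let $\nu$ be their common value of $\nu_b$.

*One block.* Take $h$ arms of this class and $h$ arms of $Top$ with a common mean, all with $d_a\le\gamma$, and shuffle them. Put $t=\gamma^2\nu$. Let $\Lambda_a$ be the likelihood ratio of the higher mean to the lower on the rewards of $a$. *Mark* an arm of $Bot$ with probability $\min\{1,\Lambda_a\}$, and an arm of $Top$ with probability $\min\{1,1/\Lambda_a\}$. The *record* consists of the run, the marks, and the kinds ($Top$ or $Bot$) of the unmarked arms. Its likelihood does not depend on the kinds of the marked arms.

Let $h_0=he^{-C_1(1+t)}$ with $C_1$ large, and suppose $h_0\ge\sqrt h\ge1$. Call the block *mixed* if it has at least $h_0$ marked arms of each kind, and at least $h_0$ arms in the symmetric difference $S\triangle Top$. We claim this has probability at least $0.99$.

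For $b\in Bot$, $\mathbb E(\ln(1/\Lambda_b))_+\le1+40t$. So with probability $0.999$, half of these arms have $\Lambda_b\ge e^{-O(1+t)}$. Hence at least $4h_0$ arms are marked with probability $0.998$.

If the kinds were independent fair coins, those of the marked arms would remain so given the record. With at least $4h_0$ marked arms, each of the three counts would fall below $h_0$ with probability at most $e^{-h_0/2}$. Conditioning on exactly $h$ arms of each kind multiplies probabilities by at most $2h+1$. The claim follows.

*Many blocks.* Fix $j\le m$, and put $\gamma=d_b\vee g_j$, $j'=\min\{j,n_0\}$ and $h=\lfloor j'/(20D)\rfloor$. We show that
$$j'\le e^{O(1+t)}\big(D+r+\min\{s,v\}\big).\tag{10}$$
This is immediate if $j<2r$ or $h<e^{2C_1(1+t)}$. Otherwise form $D$ disjoint blocks, using arms of $Top$ in $(m-j,m-r]$. With probability $0.98$, at least half of the blocks are mixed. Since $|S\triangle Top|<2s$ with probability at least $1/4$, we get $Dh_0\le4s$.

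The blocks use at most a twentieth of the class. By symmetry, a witness lies outside them with probability at least $0.47$. So for some fixed set of $\lceil D/2\rceil$ blocks, the following event $\mathcal E$ has probability at least $2^{-D-2}$: a witness lies outside all blocks, and each chosen block has at least $h_0$ marked arms of each kind. We view $\mathcal E$ as a set of records.

Let $r_0=\lceil2r/D\rceil$ and suppose $h_0\ge2r_0$. Let $\mathbb P_\pm$ give the higher mean to $h\pm r_0$ random arms in each chosen block. A chosen block with $N$ marked arms, $i$ of them in $Top$ under $\mathbb P$, contributes to the ratio $\mathbb P_+\mathbb P_-/\mathbb P^2$ of a record a factor of at least
$$\binom N{i+r_0}\binom N{i-r_0}\Big/\binom Ni^2\ge e^{-8r_0^2/h_0}.$$
By Cauchy–Schwarz, $\delta\ge\mathbb P_+(\mathcal E)\ge4^{-D-2}e^{-8Dr_0^2/h_0}$. Whether or not $h_0\ge2r_0$, it follows that $Dh_0\lesssim D+r+v$. This proves (10).

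*Summing.* Since $D\le L\le re^{L/r}$ and $\ln(j/j')\le j/n_0$, (10) gives, for $\sigma\ge r\vee\min\{s,v\}$,
$$\ln(j/\sigma)\lesssim1+\gamma^2\nu+L/r+j/n_0.$$
Multiply by $n_0\gamma^{-2}$, maximize over $j\ge\sigma$, and sum over classes. As $jg_j^{-2}\le A$,
$$Y_\sigma\lesssim W_\sigma+T+\tfrac LrW_1+DA\lesssim E_\sigma+T.$$

There remains the case $s\le\sigma<r$. Among the lowest $r$ arms of $Top$, some $r_1\gtrsim r$ share a mean. A single block with $h=\min\{r_1,n_0\}$ and $\gamma=d_b$ gives $h\le e^{O(1+t)}s$. Summing as before, $W_1\ln(r/s)\lesssim W_1+T$. Finally, $Y_\sigma\le Y_r+W_1\ln(r/s)$ and $E_\sigma=E_r=E_1\ge W_1$. ∎

#### 4.2.4. Summing over Scales

**Lemma 15.** *If $r\ge3L$, then $\Sigma_{\lceil v\rceil}^2\lesssim vT$.*

*Proof.* Let $\mathcal J=\{2^ir\le\min\{v,m\}:i\ge5\}$. For $j\in\mathcal J$ let $X_j$ be the set of arms in $(m-j,m-j/2]$. We have
$$\Sigma_{\lceil v\rceil}\lesssim\sqrt{rE_1}+\sum_{j\in\mathcal J}\sqrt{jE_j},$$
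and $rE_1\lesssim vT$ by Lemma 13. It suffices to find $q_j\in(0,1]$ such that
$$\sum_{j\in\mathcal J}\frac j{q_j}\lesssim v,\qquad\psi_b(d_b\vee g_j)\ge q_j\ \text{ for all but }O(Lj/q_j)\text{ arms of }Bot.\tag{11}$$
Indeed, replacing $q_j$ by $\min_{i\ge j}q_i\sqrt{j/i}$ preserves (11). Lemma 11 then gives $\sum q_jE_j\lesssim T+LA$, and Cauchy–Schwarz finishes the proof.

*A lightly sampled population.* Fix a small $c_1$. Let $\gamma_0$ be the largest $\gamma\in\{d_1,\dots,d_n\}$ for which some $b_0\in Bot$ has $d_{b_0}\le\gamma$ and $\psi_{b_0}(\gamma)\le c_1$. Set $\gamma_0=0$ if there is none. Put
$$\mathcal B=\{b\in Bot:d_b\le\gamma_0\},\qquad\mathcal J_0=\{j\in\mathcal J:g_j\le\gamma_0,\ j\le|\mathcal B|\}.$$
Whenever $d_b\vee g_j>\gamma_0$, we have $\psi_b(d_b\vee g_j)>c_1$. So $q_j=c_1$ serves for $j\notin\mathcal J_0$, and we may assume $\mathcal J_0\ne\emptyset$.

Let $X=\bigcup_{\mathcal J_0}X_j$, $V=X\cup\mathcal B$ and $M=|V|$. Then $|X|\le\min\{v,M/2\}$. Call an arm *light* if its reward sequence would not make $b_0$ heavy at $\gamma_0$. By Lemma 9, the event $G$ that at least half of $V$ is light has probability at least $0.98$.

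*Comparison with independent arms.* Shuffle $V$. An arm's *type* is its mean together with its set, $\mathcal B$ or $X_j$. There are $O(D+\ln n)$ types, with counts $n_i$ and frequencies $\rho_i=n_i/M$. Let $\mathbb Q$ draw the types independently from $\rho$. Then $\mathbb P=\mathbb Q(\cdot\mid\mathcal N)$, where $\mathcal N$ is the event that the counts are exact. Given the run, the types are independent under $\mathbb Q$, with posteriors $\mu_a$. Light arms have $\mu_a\ge c\rho$.

Let $\Phi$ be a nonnegative function of the run times a product of factors, one per arm, each depending on the run and that arm's type. Suppose all factors but one lie in $[1/e,1]$, and that one is nonnegative. We claim that
$$\mathbb E_{\mathbb P}[\mathbf 1_G\Phi]\le e^\Gamma\,\mathbb E_{\mathbb Q}[\mathbf 1_G\Phi],\qquad\Gamma=O(D+\ln n).\tag{12}$$
To see this, tilt the posteriors by the factors. On $G$, at least $M/4$ of the tilted laws dominate a constant multiple of $\rho$. Write these as mixtures with $\rho$. Except with probability $e^{-cM}$, some number $M'\ge cM$ of the arms are then fresh draws from $\rho$.

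Representing a multinomial as conditioned Poisson variables, its largest atom is at most $e\sqrt{M'}\prod_i(M'\rho_i)^{-1/2}$. The same representation gives $\mathbb Q(\mathcal N)\ge\prod_i(e\sqrt{n_i})^{-1}$. Also $e^{-cM}\le\prod_i(cn_i)^{-1/2}$. So the tilted probability of $\mathcal N$ is at most $e^\Gamma\mathbb Q(\mathcal N)$, which proves (12).

If $f_a\in[0,1]$ depends on the run and the type of $a$, apply (12) to $\exp\sum_a(\mu_a(f_a)/2-f_a)$. Using $e^{-f}\le1-f/2$ and Jensen's inequality,
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_G\sum_a\mu_a(f_a)\Big]\le2\,\mathbb E_{\mathbb P}\Big[\mathbf 1_G\sum_af_a\Big]+2\Gamma+2.\tag{13}$$

*Choosing $q_j$.* Let $\mu_{aj}$ be the posterior probability that $a$ has a type of $X_j$. Put $a\in V$ into a set $S_j$ with probability $\phi_{aj}=\mathbf 1_G\min\{1,L\mu_{aj}\}$. By (13), $\mathbb E|S_j|\lesssim Lj$. Let $\pi_j>0$ be the expected fraction of $X_j$ placed in $S_j$. By (9), $q_j=c\pi_j$ satisfies the second part of (11). It remains to show that
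$$V_0:=\sum_{j\in\mathcal J_0}|X_j|/\pi_j\lesssim v.$$

*Changing the frequencies.* Put $\alpha_j=8r/(V_0\pi_j)\le16r/j\le\frac12$ and $\beta=8r/M$. Let $\alpha$ equal $\alpha_j$ on the types of $X_j$, and 0 on those of $\mathcal B$. Let $\mathbb Q_\pm$ draw the types independently from $\rho\,(1\pm(\alpha-\beta))$. On runs,
$$\frac{d\mathbb Q_\pm}{d\mathbb Q}=\prod_a\big(1\pm(x_a-\beta)\big),\qquad x_a=\sum_j\alpha_j\mu_{aj}.$$
Light arms have $x_a\gtrsim\beta$, so $\sum(x_a-\beta)^2\lesssim\sum x_a^2$ on $G$. Since $\sum_j(\mu_{aj}+1/L)\le2$, Cauchy–Schwarz gives $x_a^2\le2\sum_j\alpha_j^2\mu_{aj}\phi_{aj}$ on $G$. By (13),
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_G\sum_a(x_a-\beta)^2\Big]\lesssim\sum_j\alpha_j^2|X_j|\pi_j+\Gamma\lesssim\frac{r^2}{V_0}+\Gamma.$$

Let $\zeta=e^{-\Gamma}/(100n)$. Let $\mathcal E$ be the set of runs in $G$ on which $\sum(x_a-\beta)^2\le C'(r^2/V_0+\Gamma)$ and some returned arm is a witness with posterior probability at least $\zeta$. By (12), the probability that $G$ holds and some true witness has a smaller posterior is at most $0.01$. Hence $\mathbb P(\mathcal E)\ge\frac14$ and $\mathbb Q(\mathcal E)\ge e^{-\Gamma}/4$. Cauchy–Schwarz gives
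$$\mathbb Q_+(\mathcal E)\ge\mathbb Q_+(\mathcal E)\,\mathbb Q_-(\mathcal E)\ge\mathbb Q(\mathcal E)^2e^{-2C'(r^2/V_0+\Gamma)}.$$

Under $\mathbb Q_+$, the number of arms with types of $X$ is binomial, with mean between $|X|+4r$ and $|X|+8r$. It is below $|X|+r$ with probability at most $\exp(-9r^2/(2v+16r))\le\delta$. So a witness is returned with probability at most $2\delta$. Posteriors under $\mathbb Q_+$ are at least a third of those under $\mathbb Q$, whence $\mathbb Q_+(\mathcal E)\le6\delta/\zeta$.

Comparing the two bounds gives $L\lesssim r^2/V_0+\Gamma$. As $\Gamma$ is a small multiple of $L$, we obtain $V_0\lesssim v$. ∎

#### 4.2.5. Proof of Theorem 8

We show that $F(k)+R(r)\lesssim T$, with $\lambda=L$.

With probability at least $1/4$, $S$ omits fewer than $s$ arms of $Top$. If $2s-1\le m$, one of the lowest $2s-1$ arms of $Top$ is therefore returned with probability at least $1/8$. By (9) and Lemmas 11 and 12, $E_{2s-1}\lesssim T$. Lemma 14 then gives $Z_{2s-1}\lesssim T$. This also holds trivially if $2s-1>m$.

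With probability at least $1/4$, $S$ contains at least $s-1$ of the arms $m+1,\dots,m+k$. Lemma 12 thus gives $Ls/\epsilon^2\lesssim T$. If $s>1$, one of these arms is returned with probability at least $(s-1)/(4k)$. Then (9) and Lemma 11 give $\frac s{k+1}E_1\lesssim T$. If $s=1$, this follows from the previous paragraph.

If $2s-1\le k+1$, the choice $2s-1$ shows that $F(k)\lesssim T$. Otherwise $E_1\lesssim T$, so $Z_s\lesssim T$ by (1), and the choice $s$ does.

Finally, Lemma 13 bounds $\frac LrW_1$. Let $\sigma=\lceil r\vee v\rceil$. If $r<3L$, then $\sigma\le3r$ and $E_1\lesssim T$, so $Z_r\lesssim T$ by Lemma 14 and (1). If $r\ge3L$, Lemma 15 gives $\Sigma_\sigma^2/v\lesssim T$. Then $E_\sigma\lesssim T$ by (1), and $Z_\sigma\lesssim T$ by Lemma 14. In both cases $R(r)\lesssim T$. ∎

## 5. Conclusion

We have given one algorithm for Explore-$m$ whose expected sample complexity improves on that of LUCB1, in some cases polynomially. For polynomially small $\delta$, no algorithm can beat its bound by more than a constant factor throughout a small neighbourhood of an instance with means in $[1/3,2/3]$.

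Our constants are large and depend on $\kappa$, and the lower bound is proved on a rounded instance. For larger $\delta$, Theorem 7 still holds, but we do not claim that it is tight. A constant-factor formula at constant confidence remains to be found.

## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *Proc. COLT*, 2016.

Chen, L., Li, J., and Qiao, M. Nearly instance optimal sample complexity bounds for top-k arm selection. In *Proc. AISTATS*, 2017a.

Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. In *Proc. COLT*, 2017b.

Degenne, R. and Koolen, W. M. Pure exploration with multiple correct answers. In *Proc. NeurIPS*, 2019.

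Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 47:663–685, 1952.

Kalyanakrishnan, S. and Stone, P. Efficient selection of multiple bandit arms: Theory and practice. In *Proc. ICML*, pp. 511–518, 2010.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *Proc. ICML*, pp. 655–662, 2012.

Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. In *Proc. AISTATS*, 2020.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17:1–42, 2016.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proc. SODA*, 2021.

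Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proc. COLT*, 2017.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
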